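# Approximation and Estimation of Low-Energy Excited States of Gapped Hamiltonians with Extensively Many Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Ground state properties of gapped local Hamiltonians can be learned from a number of samples that barely depends on the number $n$ of qubits. Lewis et al. (2024) asked whether low-energy excited states can be predicted as well. The obstacle is that excited levels cross, so the sites that determine a given level move with the input. We treat this obstacle with the dynamic feature extraction principle of Takakura and Suzuki (2023). Suppose that there are $m$ inequivalent local terms, each an unknown $s$-smooth function of $q$ parameters, and that the low-lying states consist of a bounded number of locally created quasi-particles. We show that the minimax squared error for the $k$-th excitation energy from $N$ samples is $(m/N)^{2s/(2s+q)}$, up to logarithmic factors that do not involve $n$ or $k$. For a separated level, the same rate holds simultaneously for the changes of all extensive local observables. We also prove that the sample size must grow polynomially in $n$ if either parameter sharing or the quasi-particle condition is dropped.

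## 1. Introduction

Classical machine learning can predict properties of quantum many-body systems from measurement data. Huang et al. (2022) gave a rigorous guarantee for ground states of a gapped family $H(x)=\sum_jh_j(x_j)$. Lewis et al. (2024) reduced the sample size for error $\epsilon$ to $\log(n)\,2^{\mathrm{polylog}(1/\epsilon)}$ under an arbitrary input distribution. Rouzé et al. (2024) obtained related bounds that cover thermal states, and Wanner et al. (2024) removed the factor $\log n$ for a known observable. These results rest on one fact: a local observable depends, up to a small error, on a few parameters whose positions are *fixed in advance*.

Much less is known about excited states, although they determine spectral gaps, absorption lines and the charges of bound states. Lewis et al. (2024, Outlook) ask: "Can ML models predict low-energy excited state properties?" The existing arguments extend to a level that stays isolated on the whole parameter cube, but they meet three difficulties beyond that case. First, an excitation sits wherever its energy is lowest, so the relevant parameters *change with the input*. Second, an excitation energy is a difference of two energies of order $n$, and a local error $\epsilon$ may add up to $n\epsilon$. Third, the data do not say where the excitation is.

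Takakura and Suzuki (2023) met the first difficulty in their analysis of Transformers. Their *piecewise smooth* functions rank the tokens by an importance function and depend mainly on the top few. The importance function is local and shared by all positions. For this reason the covering number of their model is almost independent of the input length, even though the selected tokens can be anywhere.

We show that low-lying spectra have a matrix version of this structure. The importance function becomes a nearly sparse matrix with shared local entries, and sorting becomes diagonalization. Our results are the following.

- We construct finite classes that uniformly approximate excitation energies, and the local observables of separated levels. Only the ground state has to be uniformly gapped. The log cardinality is proportional to the number $m$ of inequivalent terms and does not otherwise depend on $n$.
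- We determine the minimax rate up to logarithmic factors. For $m=O(1)$, the sample size is polynomial in the inverse error and independent of $n$. If the terms are also affine in the parameters, the running time is polynomial in $n$ and quasi-polynomial in the inverse error.
- We show that the answer to the question is negative in the unrestricted model. Without parameter sharing, $\Omega(n)$ samples are needed even for non-interacting qubits. With sharing but without the quasi-particle condition, $\Omega(n^{q/s})$ samples are needed.

To our knowledge, these are the first learning guarantees for excited states that allow level crossings and extensively many parameters.

### 1.1. Other Related Works

Šmíd and Bondesan (2023, 2024) used lattice symmetries to reduce the sample size for ground states. Che et al. (2023) obtained polynomial rates for continuous families of states with a constant number of parameters. Neither setting covers the moving excitations studied here.

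Several of our tools are known. Haegeman et al. (2013) showed that isolated excitations with non-negligible spectral weight are created by filtered local operators. Products of such operators appear in the Haag–Ruelle theory of Bachmann et al. (2016). Diagonalizing in the span of locally perturbed ground states is the quantum subspace expansion of McClean et al. (2017). We also use the spectral flow (Hastings and Wen, 2005; Bachmann et al., 2012) and online learning of quantum states (Aaronson et al., 2018). The fact that a gapped ground state is an eigenvector of a filtered observable appears in Hastings (2006), and Chen and King (2025) applied it to tomography.

### 1.2. Notations

Let $\Lambda=(\mathbb Z/L\mathbb Z)^D$ carry the $\ell^\infty$ distance and $n=L^D$ qubits. We write $B_r(j)$ for the ball of radius $r$ around $j$, and $\nu_j=|1\rangle\langle1|$ on qubit $j$. For operators, $\|\cdot\|$ and $\|\cdot\|_1$ are the operator and trace norms. For a local Hamiltonian $H$, $H_Y$ is the sum of its terms supported in $Y$.

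The positive constants $C,c,T_0$ depend only on the fixed parameters $D,q,s,r_0,r_1,p,R,\gamma,\Delta,Z,E_*$ introduced below, which the learner knows. They never depend on $n,m,k$ or $N$. We write $\mathrm{poly}(T)$ for $CT^C$ and $e(r)$ for $C\exp(-c\sqrt r)$. The constants may change from line to line.

## 2. Problem Settings

### 2.1. Gapped Families

An input is $x=(x_j)_{j\in\Lambda}$ with $x_j\in[0,1]^q$, and
$$H(x)=\sum_{j\in\Lambda}h_j(x_j),$$
where $h_j(z)$ is a Hermitian operator on $B_{r_0}(j)$, $r_0\ge1$ and $L>2r_0$. After translation to the origin, each unknown map $h_j$ belongs to a known class $\Theta$ of maps that are bounded by $R$ and $R$-Lipschitz.

Let $\mathcal N(\Theta,\varepsilon)$ be the covering number of $\Theta$ in the supremum norm. We consider two classes.

- **Hölder terms:** $\Theta$ is a Hölder ball of order $s\ge1$, where order $1$ means Lipschitz. Piecewise polynomials with rounded coefficients give $\log\mathcal N(\Theta,\varepsilon)\le C\varepsilon^{-q/s}$.
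- **Affine terms:** $\Theta$ consists of affine maps. Rounding the coefficients gives $\log\mathcal N(\Theta,\varepsilon)\le C\log(2/\varepsilon)$.

**Assumption 2.1.** For every $x$, $H(x)$ has a unique ground state $\psi(x)$ and a spectral gap of at least $\gamma$. There is a known subgroup of $\Lambda$ of index $m$ such that sites in the same coset have the same map $h_j$, up to translation.

The case $m=n$ imposes no sharing and corresponds to the model of Lewis et al. (2024). The case $m=1$ says that the same physical law holds at every site. Even then $H(x)$ is not translation invariant, because the $x_j$ are arbitrary.

Let $\hat H$ be $H(x)$ minus its ground energy. Denote its eigenvalues by $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and its eigenvectors by $\varphi_k$. We write $\omega(X)=\langle\psi|X|\psi\rangle$, and $\rho_S(x)$ for the reduced ground state on $S$.

### 2.2. Regression Problems

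Let $\mathcal P$ be the set of non-identity Pauli strings supported in a ball of radius $r_1$. We attach to each string one site of its support. Our targets are the energy $\lambda_k(x)$ and the *profile*
$$d_k(x)=\big(\langle\varphi_k|Q|\varphi_k\rangle-\omega(Q)\big)_{Q\in\mathcal P}.$$

We observe $N$ i.i.d. pairs $(x^{(i)},Y^{(i)})$, where $x^{(i)}$ follows an arbitrary unknown distribution $P_X$.

- For the energy, $Y=\lambda_k(x)+\xi$, where the noise $\xi$ is conditionally centered and $1$-sub-Gaussian. It may be zero.
- For the profile, $Y\in\mathbb R^{\mathcal P}$ satisfies $\mathbb E[Y\mid x]=d_k(x)$ and $|Y_Q|\le C$. To obtain such a $Y$, measure *one* copy of $\varphi_k$ and *one* copy of $\psi$ in random Pauli bases and subtract the two classical shadows (Huang et al., 2020).

The risks are
$$\mathcal R_\lambda=\mathbb E\,|\hat\lambda(x)-\lambda_k(x)|^2,\qquad \mathcal R_d=\mathbb E\,\|\hat d(x)-d_k(x)\|_{\ell^1}^2,$$
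where the expectation is over the data and a fresh $x\sim P_X$.

The $\ell^1$ norm is not divided by $n$. Thus $\mathcal R_d$ controls the change of every observable $\sum_Qo_QQ$ with $|o_Q|\le1$ simultaneously, such as the total magnetization carried by the excitation. Absolute values of local observables follow by adding a ground state predictor.

## 3. Classes of Excited States

### 3.1. Filters and Creation Operators

A *filter* is a function $f(u)=\int\check f(t)e^{itu}\,dt$ with $|\check f(t)|\le e(|t|)$. Compactly supported functions of Gevrey order $2$ are filters. By a *cutoff* we mean such a function with values in $[0,1]$, built from $e^{-1/u}$ in the usual way. Translating a filter does not change $|\check f|$.

Define
$$f_H[X]=\int\check f(t)\,e^{itH}Xe^{-itH}\,dt .$$
This multiplies the matrix element of $X$ from energy $E$ to energy $E'$ by $f(E'-E)$. In particular, $f_H[X]\psi=f(\hat H)X\psi$. We omit the subscript when $H=H(x)$.

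Fix an energy $E_*>\gamma$ and a cutoff $\chi$ that is supported in $(0,\infty)$ and equals $1$ on $[\gamma,E_*]$. The operator $\chi[X]$ can only raise the energy, so
$$\langle\psi|\,\chi[X]=0. \tag{1}$$
Let $\mathcal I$ be the set of tuples $a=(P_1,\dots,P_l)$ of elements of $\mathcal P$ with $1\le l\le p$. Let $\mathrm{loc}(a)$ be the set of their sites. We put
$$A_a=\chi[P_1]\cdots\chi[P_l],$$
and let $\Gamma$ be the matrix whose columns are the vectors $A_a\psi$, $a\in\mathcal I$.

### 3.2. Visible and Separated Levels

**Definition 3.1 (Visible level).** Level $k\ge1$ is *visible* at $x$ if $\lambda_k+\Delta\le E_*$ and
$$\|\Gamma^\dagger\varphi\|^2\ge Z\|\varphi\|^2$$
for every $\varphi$ in the spectral subspace of $\hat H$ for $(0,\lambda_k+\Delta]$.

**Definition 3.2 (Separated level).** Level $k$ is *separated* at $x$ if $|\lambda_i-\lambda_k|\ge\Delta$ for all $i\ne k$.

Here $\Delta,Z>0$ are constants. For $p=1$, visibility reads $\sum_{P\in\mathcal P}|\langle\varphi|P|\psi\rangle|^2\ge Z\|\varphi\|^2$. This is a lower bound on the quasi-particle residue. Larger $p$ admits states with several quasi-particles. Visible levels may be degenerate or delocalized, and they may cross. Separation is the analogue of the well-separated importance function of Takakura and Suzuki (2023). We need it only for profiles, which are not defined at a crossing.

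The simplest example is $h_j(z)=V(z)\nu_j$ with $V\ge\gamma$. Its single-particle energies are the sorted values $V(x_j)$, and $-V(x_j)$ is an importance function in their sense. The next proposition shows that visibility survives interactions.

**Proposition 3.3.** Let $(H_t)_{t\in[0,1]}$ be a $C^1$ path from $\sum_j\nu_j$ to $H(x)$, with one term on each ball $B_{r_0}(j)$, such that the terms and their derivatives are bounded by a constant $R'$. Group the eigenvalues of $H_t$, in increasing order, into bands $0,1,2,\dots$ of sizes $\binom n0,\binom n1,\binom n2,\dots$. Suppose that bands $l$ and $l+1$ are at least $\gamma$ apart for all $t$ and all $l\le p$.

Then there are $r_1$ and $Z>0$, depending only on $D,r_0,R',p,\gamma,E_*$, such that level $k$ is visible whenever $\lambda_k+\Delta$ is at most $E_*$ and lies below band $p+1$ of $\hat H$.

Appendix B contains the proof. Bravyi et al. (2010, Theorem 1) show that under a small finite-range perturbation of local strength $J$, the spectrum of $\sum_j\nu_j$ stays, up to a common shift, in the intervals $|\lambda-l|\le CJl+o(1)$ as $L\to\infty$. Hence the proposition covers all sufficiently weak interactions on large lattices, for example disordered Ising and XYZ models in a strong field. Our main theorems do not assume weak interactions.

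## 4. Approximation Error Analysis

We first encode the local data of a family in a small finite set. We then use these data to rank and extract excitations. In this section and the proofs, $T\ge T_0$ is an integer and $\varepsilon=2^{-T}$.

### 4.1. Shared Local Models

**Theorem 4.1.** Let $\kappa\le\mathrm{poly}(T)$. There is a finite set $\mathcal M_T$ of *models* with
$$\log|\mathcal M_T|\le m\big(\mathrm{poly}(T)+\log\mathcal N(\Theta,\varepsilon)\big)$$
and the following properties.

1. A model specifies terms $\tilde h_j$, and a Hermitian matrix $\tilde\rho_S(x)$ for every $x$ and every set $S$ of at most $\kappa$ sites. Each such matrix can be computed in time $2^{\mathrm{poly}(T)}$.
2. For each family satisfying Assumption 2.1, some model is *accurate*. This means that for all $j,z,x,S$,
$$\|\tilde h_j(z)-h_j(z)\|\le\varepsilon,\qquad\|\tilde\rho_S(x)-\rho_S(x)\|_1\le\mathrm{poly}(T)\,\varepsilon .$$

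We prove this in Appendix C. A net for the terms is not enough, since nearby terms can have very different ground states. A net for all states on the relevant ball would have log cardinality $2^{\mathrm{poly}(T)}$. We avoid this cost by using the gap to make each required expectation the almost deterministic outcome of a measurement on $\psi(0)$. It then suffices to describe the outcome probabilities with constant accuracy.

### 4.2. Dynamic Extraction of Excitations

The next two theorems use $\mathcal M_T$ for a suitable $\kappa=\mathrm{poly}(T)$.

**Theorem 4.2.** Each model defines functions $\tilde\lambda_k$ with values in $[0,E_*]$, computable in time $n^{3p}2^{\mathrm{poly}(T)}$. Under Assumption 2.1, an accurate model satisfies
$$|\tilde\lambda_k(x)-\lambda_k(x)|\le\mathrm{poly}(T)\,2^{-T}$$
for all $x$ and $k$ such that level $k$ is visible at $x$.

**Theorem 4.3.** Each model defines maps $\tilde d_k$ with values in $[-2,2]^{\mathcal P}$, computable in time $n^{3p}2^{\mathrm{poly}(T)}$. Every value has at most $\mathrm{poly}(T)$ non-zero entries. Under Assumption 2.1, an accurate model satisfies
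$$\|\tilde d_k(x)-d_k(x)\|_{\ell^1}\le\mathrm{poly}(T)\,2^{-T}$$
for all $x$ and $k$ such that level $k$ is visible and separated at $x$.

The proofs are in Appendices D and E. We first count the levels below a trial energy through the positive eigenvalues of a matrix $\Gamma^\dagger f(\hat H)\Gamma$. Each row has few significant entries, so local errors do not accumulate over the lattice. Once $\lambda_k$ is located, the diagonal of a second such matrix serves as an importance function. We select the most important tuple of sites and read the profile from its neighborhood. This selection depends on $x$, but it uses no additional parameters.

## 5. Estimation Error Analysis

We use the following form of the standard oracle inequality for a finite class. It does not involve the output dimension.

**Lemma 5.1.** Let $\mathcal F$ be a finite class of vector-valued maps whose values have at most $K$ non-zero entries, each bounded by $C$. Let $Y=F^\circ(x)+\xi$, where $\mathbb E[e^{\langle u,\xi\rangle}\mid x]\le e^{C\|u\|_{\ell^1}^2}$ for every vector $u$. Suppose that some $F^*\in\mathcal F$ satisfies $\|F^*(x)-F^\circ(x)\|_{\ell^1}\le\eta$ almost surely. Then a least squares estimator $\hat F\in\mathcal F$ satisfies
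$$\mathbb E\,\|\hat F(x)-F^\circ(x)\|_{\ell^1}^2\le C\Big(K\eta^2+\frac{K^2\log|\mathcal F|}N\Big).$$

Applying it to the classes of Section 4 gives our main upper bound.

**Theorem 5.2.** Suppose that Assumption 2.1 holds, that level $k$ is visible for $P_X$-almost every $x$, and that $N\ge2m$. For a suitable $T=O(\log(N/m))$, least squares over $\mathcal M_T$ satisfies
$$\mathcal R_\lambda\le C\log^C(N/m)\cdot\begin{cases}(m/N)^{\frac{2s}{2s+q}}&\text{for Hölder terms},\\[2pt] m/N&\text{for affine terms}.\end{cases}$$
If level $k$ is also separated almost surely, the same bound holds for $\mathcal R_d$.

Both statements are proved in Appendix F. Prediction takes time $n^{3p}2^{\mathrm{polylog}N}$. Training by exhaustive search takes $N|\mathcal M_T|$ times as long. For affine terms and $m=O(1)$, this is again $n^{3p}2^{\mathrm{polylog}N}$. In general the search is exponential in $m$, and for Hölder terms it is also exponential in a power of the inverse error.

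The Hölder rate is optimal in both $N$ and $m$, up to the logarithmic factor.

**Theorem 5.3.** Let $\gamma,\Delta,Z\le1$ and $E_*\ge3$, and let the Hölder ball be sufficiently large. For each of its $N$ inputs, give the learner $\lambda_1$ plus standard Gaussian noise, one copy of $\psi$ and one copy of $\varphi_1$. Allow arbitrary joint measurements. Then the minimax values of $\mathcal R_\lambda$ and $\mathcal R_d$, over instances satisfying all hypotheses of Theorem 5.2 with $k=1$, are at least
$$c\,\min\{1,m/N\}^{\frac{2s}{2s+q}}.$$

Neither sharing nor visibility can be dropped, even with perfect data.

**Theorem 5.4.** Give the learner the entire matrix $H(x^{(i)})$ for each training input. In each case below, every learner has mean squared error at least $1/8$ for $\lambda_1$ on some instance satisfying Assumption 2.1. Here $\gamma=Z=1$, $\Delta=1/2$, $E_*=3$, and $R$ is a constant.

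1. The terms are affine, $m=n$, level $1$ is almost surely visible and separated, and $N\le(n-1)/2$. The same bound holds for the single-qubit observable $\langle\varphi_1|\nu_0|\varphi_1\rangle$.
2. The terms are Hölder, $m=1$, level $1$ is almost surely separated but need not be visible, and $N\le cn^{q/s}$.

Appendices G and H give the proofs. Part 1 shows that the $O(\log n)$ guarantee of Lewis et al. (2024) fails for the first excited state in their model. Theorem 5.2 shows that, for visible levels, a sample size linear in $n$ is the worst case, and that sharing removes it.

## 6. Conclusion

We have answered the question of Lewis et al. (2024) in two parts. Excited states of general gapped families cannot be learned from logarithmically many samples. Visible excitations can be learned at the nearly optimal rate $(m/N)^{2s/(2s+q)}$, which depends on the number of inequivalent terms and not otherwise on the system size. The reason is that shared local quantities select the position of an excitation.

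The upper bounds do not cover excitations that require non-local operators, such as widely separated anyons. Theorem 5.4 shows that some restriction is needed, but visibility may not be the weakest one. Faster training for Hölder terms or large $m$ also remains open.

## A. Auxiliary Lemmas

We use two known facts about Hamiltonians with one bounded term on each ball $B_{r_0}(j)$.

**Lieb–Robinson bound** (Haah et al., 2018, Lemma 5). If $X$ is supported on $S\subset Y$ and $\mathrm{dist}(S,\Lambda\setminus Y)\ge r$, then
$$\|e^{itH}Xe^{-itH}-e^{itH_Y}Xe^{-itH_Y}\|\le C|S|\,\|X\|\,e^{C|t|-cr}. \tag{2}$$

**Exponential clustering** (Hastings and Koma, 2006; Nachtergaele and Sims, 2006). If the ground state is unique with gap at least $\gamma$, and $X,X'$ are supported on sets $S,S'$ at distance $r$, then
$$|\omega(XX')-\omega(X)\omega(X')|\le C|S||S'|\,\|X\|\|X'\|\,e^{-cr}. \tag{3}$$

**Lemma A.1.** Let $f$ be a filter. In the setting of (2),
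$$\|f_H[X]-f_{H_Y}[X]\|\le|S|\,\|X\|\,e(r).$$
For any Hermitian $H,H'$, we have $\|f_H[X]\|\le C\|X\|$ and $\|f_H[X]-f_{H'}[X]\|\le C\|X\|\,\|H-H'\|$.

*Proof.* For the first bound, use (2) when $|t|\le c'r$, with $c'$ small, and the decay of $\check f$ otherwise. The other bounds follow from $\int(1+|t|)|\check f(t)|\,dt\le C$ and $\|e^{itH}-e^{itH'}\|\le|t|\,\|H-H'\|$. ∎

Let $S$ be a set of at most $p$ sites. We call $X$ *localized at $S$* if $\|X\|\le C$ and, for every $r$, $X$ is within $e(r)$ of an operator supported within distance $r$ of $S$. If $X$ is localized, so is $f[X]$: truncate $X$ at radius $r/2$ and apply Lemma A.1. It follows that $A_a$ and $f[A_a]$ are localized at $\mathrm{loc}(a)$.

**Lemma A.2.** There are filters $w,v$ with real $\check w,\check v$ such that the following holds for Hamiltonians with a unique ground state and gap at least $\gamma/2$. First, $w_H[X]\psi=\omega(X)\psi$. Second, along a Lipschitz path $H_t$, the ground states can be chosen to satisfy
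$$\dot\psi_t=i\,v_{H_t}[\dot H_t]\,\psi_t$$
almost everywhere. In particular, $\|\dot\psi_t\|\le C\|\dot H_t\|$.

*Proof.* Take an even cutoff $w$ supported in $[-\gamma/2,\gamma/2]$ with $w(0)=1$. Then $w(\hat H)=|\psi\rangle\langle\psi|$, which gives the first claim. Put $\check v(t)=\mathrm{sgn}(t)\int_{|t|}^\infty\check w$. Integration by parts gives $v(u)=i(1-w(u))/u$, with $v(0)=0$. Therefore
$$i\,v[\dot H]\psi=-\hat H^{-1}(1-|\psi\rangle\langle\psi|)\dot H\psi,$$
which is the first-order perturbation formula. ∎

Let $\delta(a,b)$ be the Hausdorff distance between $\mathrm{loc}(a)$ and $\mathrm{loc}(b)$. Write $M^f=\Gamma^\dagger f(\hat H)\Gamma$, so that $M^f_{ab}=\omega(A_a^\dagger f[A_b])$.

**Lemma A.3.** If $f$ is a filter or $f\equiv1$, then $|M^f_{ab}|\le e(\delta(a,b))$. This remains true if each Pauli string in $a$ and $b$ is replaced by any operator localized at its site.

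*Proof.* Write $\delta=\delta(a,b)$ and $\tau_t(X)=e^{itH}Xe^{-itH}$. We may assume $\delta>0$. Since
$$M^f_{ab}=\int\check f(t)\,\omega(A_a^\dagger\tau_t(A_b))\,dt,$$
it suffices to show $|\omega(A_a^\dagger\tau_t(A_b))|\le e(\delta)$ for $|t|\le c'\delta$. The case $f\equiv1$ is $t=0$. Complex conjugation exchanges $a$ with $b$ and reverses $t$, so we may assume that a site $j$ of $b$ is at distance $\delta$ from $\mathrm{loc}(a)$.

There are at most $p-1$ non-zero distances from $j$ to sites of $b$. Hence one of the intervals $(i\delta/p,(i+1)\delta/p)$, $0\le i<p$, contains none of them. The sites of $b$ within distance $i\delta/p$ of $j$ form a non-empty group, at distance at least $\delta/p$ from all other sites of $a$ and $b$.

Take the leftmost factor of $\tau_t(A_b)$ whose site belongs to this group. Its commutator with each factor to its left is at most $e(\delta)$. This follows by truncating both operators at radius $\delta/(4p)$ and applying (2), with $c'$ small. Move this factor to the far left. There it annihilates $\langle\psi|$ by (1). ∎

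For each $a$,
$$|\{b:\delta(a,b)\le r\}|\le C(1+r)^{Dp}. \tag{4}$$

**Lemma A.4.** If $|G_{ab}|\le\min\{\eta,e(\delta(a,b))\}$ for all $a,b$, then $\|G\|\le C\eta\log^{2Dp}(2+1/\eta)$.

*Proof.* The norm is at most the largest absolute row or column sum. Split each sum at $\delta=C\log^2(2+1/\eta)$ and use (4). ∎

The last lemma is the multiplicative weights argument of Aaronson et al. (2018).

**Lemma A.5.** Let $\mathcal E$ be a finite set of operators $0\le E\le I$ on $l$ qubits. For every state $\rho$, there are $X_1,\dots,X_t\in\mathcal E\cup(-\mathcal E)$ with $t\le64l$ such that the state $\sigma\propto\exp(\frac18\sum_iX_i)$ satisfies $|\mathrm{tr}\,E(\rho-\sigma)|\le1/4$ for all $E\in\mathcal E$.

*Proof.* Start with the empty sum. While some $X\in\mathcal E\cup(-\mathcal E)$ has $\mathrm{tr}\,X(\rho-\sigma)>1/4$, append it. By the Golden–Thompson inequality and $e^{X/8}\le I+X/8+I/64$, the relative entropy $D(\rho\|\sigma)$ changes by at most
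$$-\tfrac18\mathrm{tr}\,\rho X+\log\mathrm{tr}(\sigma e^{X/8})\le-\tfrac1{32}+\tfrac1{64}=-\tfrac1{64}.$$
It is initially at most $l$ and is never negative. ∎

## B. Proof of Proposition 3.3

Let $U$ be the spectral flow of the path with gap parameter $\gamma$. Bachmann et al. (2012, Sections 2 and 4) prove two properties. The flow transports every spectral projection that stays separated by $\gamma$ from the rest of the spectrum. Conjugation by $U$ also satisfies a Lieb–Robinson bound with decay $\exp(-cr/\log^2r)$, uniformly in the volume.

Consequently, $C_j=U(|1\rangle\langle0|)_jU^\dagger$ is localized at $j$ and maps band $l$ into band $l+1$ for $l<p$. Fix an ordering of $\Lambda$. The vectors $C_{j_1}\cdots C_{j_l}\psi$, with $j_1<\dots<j_l$ and $1\le l\le p$, form an orthonormal basis of bands $1,\dots,p$.

Let $\Pi$ project onto the part of these bands where $\hat H\le E_*$. Then
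$$\Pi\,\chi[C_{j_1}]\cdots\chi[C_{j_l}]\psi=\Pi\,C_{j_1}\cdots C_{j_l}\psi .$$
To see this, insert eigenprojections between the factors. Each energy transfer is at least $\gamma$ and their sum is at most $E_*$, so $\chi$ equals $1$ on each of them. Thus the matrix $\Gamma_\infty$ with columns $\chi[C_{j_1}]\cdots\chi[C_{j_l}]\psi$ satisfies $\|\Gamma_\infty^\dagger\varphi\|=\|\varphi\|$ on the range of $\Pi$.

Define $\Gamma_r$ in the same way, with each $C_j$ truncated to $B_r(j)$. The truncations are localized uniformly in $r$. The entries of $(\Gamma_\infty-\Gamma_r)^\dagger(\Gamma_\infty-\Gamma_r)$ are at most $e(r)$, and at most $e(\delta(a,b))$ by Lemma A.3. The constants here do not involve $r_1$. By Lemma A.4, applied to tuples of sites, we can choose a constant $r_1$ with $\|\Gamma_\infty-\Gamma_{r_1}\|\le1/2$.

Finally, expand the truncated operators in Pauli strings. Since $\chi[I]=0$, this gives $\Gamma_{r_1}=\Gamma G$, where $G$ has bounded entries and a bounded number of non-zero entries in each row and column. Hence $\|G\|\le C$, and $\|\Gamma^\dagger\varphi\|\ge\|\varphi\|/(2C)$ on the range of $\Pi$. ∎

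## C. Proof of Theorem 4.1

The first part of a model is one element $\tilde h$ of an $\varepsilon$-net of $\Theta$ for each coset. Fix the true family, and fix a choice with $\|\tilde h_j-h_j\|_\infty\le\varepsilon$. We show that $m\,\mathrm{poly}(T)$ further bits determine suitable matrices $\tilde\rho_S(x)$.

**Step 1: reduction to balls.** Link two sites of $S$ if their distance is at most $r'=C(\kappa+T)$. Let $S_1,\dots,S_l$ be the connected components. By (3), each Pauli expectation on $S$ factorizes over the components up to an error $C\kappa^3e^{-cr'}$. Summing over Pauli strings gives
$$\Big\|\rho_S-\bigotimes_i\rho_{S_i}\Big\|_1\le C4^\kappa\kappa^3e^{-cr'}\le\varepsilon .$$

Each component lies in a ball of radius $r=\kappa r'$. Suppose that the states on all such balls are approximated within $\eta=\mathrm{poly}(T)\varepsilon$ in trace norm. Partial traces and tensor products then approximate $\rho_S$ within $\varepsilon+(1+\eta)^\kappa-1\le\mathrm{poly}(T)\varepsilon$.

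By Assumption 2.1, translating $x$ by an element of the subgroup translates its ground state. It therefore suffices to treat one center per coset. We fix a ball $B=B_r(j)$ and encode $x\mapsto\rho_B(x)$ with $\mathrm{poly}(T)$ bits.

**Step 2: freezing distant inputs.** For a large constant $C$, put
$$\ell=C(r^D+T)^2,\qquad J=B_{r+\ell}(j),\qquad Y=B_{r+2\ell+r_0}(j).$$
Let $\bar x$ agree with $x$ on $J$ and vanish elsewhere. Let $X$ be supported on $B$ with $\|X\|\le1$. Along the segment from $\bar x$ to $x$, Lemma A.2 gives
$$\Big|\frac d{dt}\omega(X)\Big|\le\sum_{i\notin J}\big\|[X,v[\dot h_i]]\big\|\le\sum_{i\notin J}e(\mathrm{dist}(i,B))\le|B|\,e(\ell)\le\varepsilon .$$
The second inequality is Lemma A.1 for the region $\Lambda\setminus B$. Hence $\|\rho_B(x)-\rho_B(\bar x)\|_1\le\varepsilon$.

For inputs $y$ that vanish outside $J$, define
$$H^\flat(y)=H(0)+\sum_{i\in J}\big(\tilde h_i(y_i)-\tilde h_i(0)\big).$$
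Then $\|H^\flat(y)-H(y)\|\le2|J|\varepsilon\le\gamma/8$ for $T\ge T_0$.

Let $y$ be $\bar x$ rounded to the grid of spacing $\varepsilon$. Then $\|H^\flat(y)-H(\bar x)\|\le\mathrm{poly}(T)\varepsilon\le\gamma/4$. Applying Lemma A.2 on the segment between these Hamiltonians shows that their ground states differ by at most $\mathrm{poly}(T)\varepsilon$.

For a grid point $y$ and a Pauli string $Q$ on $B$, let $F_{y,Q}$ be the expectation of $Q$ in the ground state of $H^\flat(y)$. It remains to encode numbers $\tilde F_{y,Q}$ with
$$|\tilde F_{y,Q}-F_{y,Q}|\le\varepsilon':=4^{-|B|}\varepsilon. \tag{5}$$
Indeed, $\tilde\rho_B(x)=2^{-|B|}\sum_Q\tilde F_{y,Q}Q$ then has the required accuracy.

**Step 3: almost deterministic measurements.** Let $t_1=\lceil8R|J|/\gamma\rceil$. Let $H_t$ be the polygonal path through the points $H^\flat(ty/t_1)$, $t=0,\dots,t_1$. It starts at $H(0)$. Each of its segments lies within $2|J|\varepsilon+R|J|/t_1\le\gamma/4$ of a member of the true family, so the gap stays at least $\gamma/2$.

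Add to the model the terms $h_i(0)$ supported in $Y$, rounded to accuracy $\exp(-\sqrt\ell)$. This takes $\mathrm{poly}(T)$ bits. Let $H'_t$ be $H_t$ with $H(0)$ replaced by the sum of these rounded terms. It acts on $Y$ and is determined by the model. Define
$$\dot U_t=i\,v_{H'_t}[\dot H'_t]\,U_t,\qquad U_0=I,\qquad \Xi_{y,Q}=U_{t_1}^\dagger\,w_{H'_{t_1}}[Q]\,U_{t_1}.$$

Both $\dot H'_t=\dot H_t$ and $Q$ are supported at distance at least $\ell$ from $\Lambda\setminus Y$. Also $|J|,|Y|,t_1\le C\ell^D$, and powers of $\ell$ can be absorbed into $e(\ell)$. By Lemma A.1, replacing $H'_t$ by $H_t$ in the filters changes both the integrated generator and $w[Q]$ by at most $e(\ell)$.

By Lemma A.2, the exact evolution carries $\psi(0)$ to the ground state of $H^\flat(y)$. That state is an eigenvector of the exact $w[Q]$ with eigenvalue $F_{y,Q}$. Therefore
$$\|(\Xi_{y,Q}-F_{y,Q})\psi(0)\|\le e(\ell)\le\varepsilon'/16 .$$
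By Chebyshev's inequality, a measurement of the Hermitian operator $\Xi_{y,Q}$ in $\psi(0)$ is within $\varepsilon'/4$ of $F_{y,Q}$ with probability at least $15/16$.

**Step 4: compression.** For $u\in(\varepsilon'/2)\mathbb Z\cap[-1,1]$, let $\pi_u$ be the continuous function that equals $1$ below $u-\varepsilon'/4$, equals $0$ above $u+\varepsilon'/4$, and is linear in between. The expectation of $\pi_u(\Xi_{y,Q})$ in $\rho_Y(0)$ is

- at most $1/16$ if $u\le F_{y,Q}-\varepsilon'/2$;
- at least $15/16$ if $u\ge F_{y,Q}+\varepsilon'/2$.

There are $2^{\mathrm{poly}(T)}$ triples $(y,Q,u)$. Lemma A.5 gives a state $\sigma$ that reproduces all these expectations within $1/4$. It is described by at most $64|Y|$ signed triples, which we add to the model. This takes $\mathrm{poly}(T)$ bits.

Let $\tilde F_{y,Q}$ be the least $u$ with $\mathrm{tr}\,\sigma\pi_u(\Xi_{y,Q})\ge1/2$, or $1$ if there is none. The two bounds above give (5).

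Let $\mathcal M_T$ consist of all possible descriptions. The decoding procedure is defined for every description, and it operates on matrices of dimension $2^{\mathrm{poly}(T)}$. Its integrals, differential equations and matrix functions can be evaluated to accuracy $2^{-\mathrm{poly}(T)}$ in time $2^{\mathrm{poly}(T)}$. The final threshold has constant slack, so this accuracy suffices. ∎

## D. Proof of Theorem 4.2

**Plug-in values.** Take $r_*=CT^2$ so large that all the bounds $e(r_*)$ below are at most $\varepsilon$. Let $S_a$ be the set of sites within distance $4r_*$ of $\mathrm{loc}(a)$, and use Theorem 4.1 with $\kappa=p(8r_*+1)^D$. The *plug-in value* of an expression on $S_a$ is obtained by replacing $H$ with $\tilde H_{S_a}$ in every filter, where $\tilde H=\sum_j\tilde h_j(x_j)$, and replacing $\omega$ with $\mathrm{tr}(\tilde\rho_{S_a}\,\cdot)$.

Suppose that the model is accurate and $\delta(a,b)\le r_*$. Since $\|H_{S_a}-\tilde H_{S_a}\|\le\kappa\varepsilon$, Lemma A.1 shows that the replacement changes $A_a$ and $A_b$ by at most $\mathrm{poly}(T)\varepsilon$. The same holds for $f[A_b]$: first truncate $A_b$ at radius $r_*$, and then apply Lemma A.1 to the outer filter. The resulting operators are supported on $S_a$. Hence the plug-in value of $M^f_{ab}=\omega(A_a^\dagger f[A_b])$ has error at most $\mathrm{poly}(T)\varepsilon$.

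For a real filter $f$, form the matrix with these plug-in values when $\delta(a,b)\le r_*$ and with zeros elsewhere. Let $\tilde M^f$ be its Hermitian part. Bounding row and column sums by (4) and Lemma A.3 gives
$$\|\tilde M^f-M^f\|\le\eta:=\mathrm{poly}(T)\,\varepsilon, \tag{6}$$
uniformly over translates of $f$.

**Counting levels.** Let $\zeta$ be a cutoff that equals $1$ on $[-E_*,0]$ and vanishes on $[\Delta/2,\infty)$. For $E\in[0,E_*]$, put
$$g_E(u)=(E-u)\,\zeta(u-E).$$
Write $\mathrm{eig}_k$ for the $k$-th largest eigenvalue. Visibility implies $k\le|\mathcal I|$. We claim that
$$\mathrm{eig}_k(M^{g_E})\ \begin{cases}\le0&\text{if }E\le\lambda_k,\\ \ge Z(E-\lambda_k)&\text{if }\lambda_k\le E\le\lambda_k+\Delta/2.\end{cases} \tag{7}$$

By (1), the range of $\Gamma$ is orthogonal to $\psi$. If $E\le\lambda_k$, then $g_E(\hat H)$ has at most $k-1$ positive eigenvalues on $\psi^\perp$. The same is then true of $M^{g_E}$, which proves the first case.

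For the second case, let $\Pi$ be the spectral projection for $(0,\lambda_k+\Delta]$. Since $g_E$ vanishes above this interval, $M^{g_E}=(\Pi\Gamma)^\dagger g_E(\hat H)\,\Pi\Gamma$. Visibility says that $\Pi\Gamma\Gamma^\dagger\Pi\ge Z\Pi$. Thus $\Pi\Gamma$ has a right inverse $G$ on the range of $\Pi$, with $\|G\|^2\le1/Z$. For $\varphi\in\mathrm{span}(\varphi_1,\dots,\varphi_k)$,
$$\langle G\varphi,M^{g_E}G\varphi\rangle=\langle\varphi,g_E(\hat H)\varphi\rangle\ge(E-\lambda_k)\|\varphi\|^2\ge Z(E-\lambda_k)\|G\varphi\|^2 .$$
The vectors $G\varphi$ form a $k$-dimensional space, so the min-max principle proves (7).

**The predictor.** Let $\tilde\lambda_k(x)$ be the least $E\in\varepsilon\mathbb Z\cap[0,E_*]$ with $\mathrm{eig}_k(\tilde M^{g_E})\ge2\eta$, or $E_*$ if there is none. For $T\ge T_0$, we have $4\eta/Z+\varepsilon\le\Delta/4$. Then (6) and (7) give
$$\lambda_k\le\tilde\lambda_k\le\lambda_k+4\eta/Z+\varepsilon,$$
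even if eigenvalues are computed with error $\eta/2$.

There are $O(2^T)$ trial energies. Each matrix has dimension $O(n^p)$, and each entry costs $2^{\mathrm{poly}(T)}$. This gives the running time. ∎

## E. Proof of Theorem 4.3

Let $\beta$ be a cutoff supported in $[-\Delta/2,\Delta/2]$ that equals $1$ on $[-\Delta/4,\Delta/4]$. Put $f=\beta(\cdot-\tilde\lambda_k)$. For an accurate model, $|\tilde\lambda_k-\lambda_k|\le\Delta/4$, so separation gives $f(\hat H)=|\varphi_k\rangle\langle\varphi_k|$.

Thus $M^f$ is positive of rank one, and $\|M^f\|=\|\Gamma^\dagger\varphi_k\|^2\ge Z$. Define the importance of a tuple by
$$\mu_a=M^f_{aa}=|\langle\varphi_k|A_a|\psi\rangle|^2 .$$
Every entry of $M^f$ is at most $\max_a\mu_a$ in modulus. Since $\|M^f\|\ge Z$, Lemmas A.3 and A.4 force $\max_a\mu_a\ge c_0$ for a constant $c_0>0$.

Select a tuple $a$ that maximizes $\tilde M^f_{aa}$. By (6), $\mu_a\ge c_0-2\eta\ge c_0/2$. The operator $W=f[A_a]$ satisfies $W\psi=\langle\varphi_k|A_a|\psi\rangle\,\varphi_k$. Hence
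$$d_k(x)_Q=\frac{\omega(W^\dagger QW)-\omega(W^\dagger W)\,\omega(Q)}{\omega(W^\dagger W)},\qquad\omega(W^\dagger W)=\mu_a\ge c_0/2. \tag{8}$$

Suppose that the site of $Q$ is at a large distance $t$ from $\mathrm{loc}(a)$. Since $W$ is localized, we may truncate it at radius $t/2$ at a cost $e(t)$. The truncated operator commutes with $Q$, and (3) then gives $|d_k(x)_Q|\le e(t)$. The entries at distance greater than $r_*$ therefore have total modulus at most $e(r_*)\le\varepsilon$.

Set these entries of $\tilde d_k(x)$ to zero. For the remaining $\mathrm{poly}(T)$ entries, use the plug-in value of (8) on $S_a$. Replace its denominator by $c_0/4$ if it is smaller than that, and clip the result to $[-2,2]$. This defines a sparse bounded vector for every model.

For an accurate model, the numerator and denominator have errors at most $\mathrm{poly}(T)\varepsilon$, as in Appendix D. The true denominator is at least $c_0/2$, so each retained entry has error at most $\mathrm{poly}(T)\varepsilon$. Summing over the entries proves the bound. ∎

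## F. Proofs of Lemma 5.1 and Theorem 5.2

*Proof of Lemma 5.1.* For $F\in\mathcal F$, put $u=F(x)-F^*(x)$ and $\mathcal L(F)=\mathbb E_x\|u\|_2^2$. Sparsity gives $\|u\|_{\ell^1}^2\le2K\|u\|_2^2$ and $\|u\|_2^2\le CK$. The loss difference satisfies
$$D_F:=\|F(x)-Y\|_2^2-\|F^*(x)-Y\|_2^2\ge\tfrac12\|u\|_2^2-2\eta^2-2\langle u,\xi\rangle .$$

Take $t=c/K$ with $c$ small. Then $\mathbb E[e^{2t\langle u,\xi\rangle}\mid x]\le e^{t\|u\|_2^2/4}$ and $t\|u\|_2^2\le1$. Using $e^{-z}\le1-z/2$ on $[0,1]$, we obtain
$$\mathbb E\,e^{-tD_F}\le\exp\big(2t\eta^2-t\mathcal L(F)/8\big).$$
By independence of the samples,
$$\mathbb E\sum_{F\in\mathcal F}\exp\Big(-t\sum_iD_F^{(i)}+\frac{Nt\mathcal L(F)}8-2Nt\eta^2\Big)\le|\mathcal F| .$$

Keep only the term $F=\hat F$, for which $\sum_iD^{(i)}_{\hat F}\le0$. Jensen's inequality gives $\mathbb E\mathcal L(\hat F)\le16\eta^2+8\log|\mathcal F|/(Nt)$. The lemma follows from $\|F(x)-F^\circ(x)\|_{\ell^1}^2\le4K\|u\|_2^2+2\eta^2$. ∎

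*Proof of Theorem 5.2.* Apply Lemma 5.1 to the functions $\tilde\lambda_k$ with $K=1$, or to the maps $\tilde d_k$ with $K=\mathrm{poly}(T)$. For profiles, $\langle u,\xi\rangle$ is conditionally centered and bounded by $C\|u\|_{\ell^1}$. Hoeffding's lemma therefore verifies the noise condition, whatever the correlations between sites. Theorems 4.1–4.3 bound both risks by
$$\mathrm{poly}(T)\Big(2^{-2T}+\frac{m\,(1+\log\mathcal N(\Theta,2^{-T}))}N\Big).$$
For Hölder terms, take $T=\max\{T_0,\lceil\frac s{2s+q}\log_2(N/m)\rceil\}$. For affine terms, take $T=\max\{T_0,\lceil\frac12\log_2(N/m)\rceil\}$. ∎

## G. Proof of Theorem 5.3

Let $l=\lceil(N/m)^{1/(2s+q)}\rceil$ and $t=1/(2l)$. Divide $\Omega=[1/2,1]^q$ into $l^q$ cubes of side $t$. Let $b_i$ be a fixed smooth non-negative bump of height $1$, rescaled to be supported inside cube $i$. For each coset $o$ and bits $\alpha_{o,i}\in\{0,1\}$, put
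$$\theta_o(z)=c_1t^s\sum_i\alpha_{o,i}b_i(z),$$
where $c_1\le1/2$ is a small constant.

Fix a smooth $V:[0,1]^q\to[1,3]$ with $V(0)=3$ and $V=1$ on $\Omega$. For a site $j$ in coset $o$, use the single-qubit term
$$h_j(z)=\big(V(z)+\theta_o(z)\big)\,|\phi_{\theta_o(z)}\rangle\langle\phi_{\theta_o(z)}|,\qquad\phi_\theta=\cos\theta\,|1\rangle+\sin\theta\,|0\rangle .$$
These terms have uniformly bounded Hölder norms, and the gap is at least $1$ for every input.

To draw $x$, choose uniformly one of $m$ fixed coset representatives $j$ and a point $z\in\Omega$. Set $x_j=z$ and all other coordinates to zero. With $\theta=\theta_o(z)$, we have
$$\lambda_1=1+\theta,\qquad\lambda_2=3,\qquad d_1(x)_{X_j}=2\sin2\theta,$$
where $X_j$ is the Pauli matrix on qubit $j$. Level $1$ is separated and is the only level in $(0,\lambda_1+\Delta]$. It is visible, because the three Pauli matrices on qubit $j$ give it total spectral weight $2$.

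Consider two bit arrays that differ in one position, with functions $\theta,\theta'$. Put
$$\iota=\mathbb E(\theta-\theta')^2\asymp c_1^2t^{2s+q}/m .$$
Condition on the training inputs, and let $\Sigma$ be the sum of $(\theta-\theta')^2$ over them. The Gaussian labels have total variation distance at most $\sqrt\Sigma/2$. The two collections of quantum copies have squared overlap $\prod\cos^4(\theta-\theta')\ge1-2\Sigma$, and hence trace distance at most $\sqrt{2\Sigma}$.

After any measurement, the two data distributions therefore have total variation distance at most $2\,\mathbb E\sqrt\Sigma\le2\sqrt{N\iota}$. This is at most $1/2$ when $c_1$ is small, since $Nt^{2s+q}\le m$.

The $ml^q$ bits affect disjoint sets of inputs. On each set, the two possible targets have squared $L^2(P_X)$ distance at least $\iota$. This holds both for $\lambda_1$ and for the entry $d_1(x)_{X_j}$, since $2\sin2\theta\ge\theta$ on $[0,1/2]$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds both risks below by $c\,ml^q\iota\ge c\,t^{2s}$, which is the stated rate. ∎

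## H. Proof of Theorem 5.4

In both constructions, $P_X$ is uniform on $l$ inputs. Each input has its own independent uniform bit, which changes the target by $1$. The Hamiltonian at one input reveals no other bit. If $N\le l/2$, a fresh input is absent from the training set with probability at least $1/2$, and on that event the expected squared error is at least $1/4$. The average risk is thus at least $1/8$, and some choice of bits attains this bound.

**Part 1.** Put $h_0=2\nu_0$, and $h_j(z)=(3-2\alpha_jz_1)\nu_j$ for $j\ne0$. For each of the $l=n-1$ sites $j\neq0$, take the input with $x_j=(1,0,\dots,0)$ and all other coordinates zero.

If $\alpha_j=1$, then $(\lambda_1,\lambda_2)=(1,2)$ and the excitation sits at $j$. If $\alpha_j=0$, then $(\lambda_1,\lambda_2)=(2,3)$ and it sits at $0$. In both cases level $1$ is visible and separated. Both $\lambda_1=2-\alpha_j$ and $\langle\varphi_1|\nu_0|\varphi_1\rangle=1-\alpha_j$ change by $1$ with the bit.

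**Part 2.** Take $l\ge cn^{q/s}$ smooth non-negative bumps $b_i$ with disjoint supports, height $1$, width of order $n^{-1/s}$ and peaks at points $z_i$. Then $V=(1+\sum_i\alpha_ib_i)/n$ has bounded Hölder norm. With $u_1,\dots,u_D$ the lattice unit vectors, put
$$h_j(z)=V(z)\,\nu_j+3\sum_{i=1}^D(\nu_j-\nu_{j+u_i})^2 .$$

The Hamiltonian is diagonal. For every input, the all-zero configuration has energy $0$, the all-one configuration has energy in $[1,2]$, and every other configuration has energy at least $3$. So Assumption 2.1 holds with $m=1$, and level $1$ is separated. On the constant input $x=(z_i,\dots,z_i)$, we have $\lambda_1=1+\alpha_i$. Taking $P_X$ uniform on these $l$ inputs completes the proof. ∎
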